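\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{result}{Result}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Separating Diffusion from a Fixed Fraction of Arbitrary Outliers:\\
The Exact Minimax Error in High-Frequency CIR and CKLS Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CKLS jump--diffusion is sampled at $n$ equidistant times, and an adversary who
sees the whole path replaces a fraction $\eps$ of the observations. For
independent data, such contamination causes an error of order $\eps$ however
large the sample is. We show that the diffusion scale can nevertheless be
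estimated consistently for every $\eps<1/2$. Whenever $n\eps^2\to\infty$ and
$\eps$ stays away from $1/2$, the minimax relative error is asymptotic to
\[
\frac{\log\{1/(1-2\eps)\}}{2\kappa\log(n\eps^2)},
\]
where $\kappa\in(0,0.7)$ is a universal constant. The proof rests on a new
coupling theorem. If the log-scales of two Gaussian random walks of length $M$
differ by $\delta$, the least expected fraction of times at which the walks
disagree is asymptotic to $1-M^{-\kappa\delta}$. It follows that the Gumbel
threshold for jump detection can be calibrated from contaminated data if and
only if $\eps\to0$, at any speed. We also obtain the rate $1/\log n$ when the
elasticity is unknown, and give a consistent estimator that uses only medians.
\end{abstract}

\section{Introduction}

Diffusions with state-dependent volatility are the standard continuous-time
description of short-term interest rates. The square-root model of \citet{cir}
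and the constant-elasticity family of \citet{ckls}, known as the CIR and CKLS
models, are the most widely used examples. Their diffusion scale $\sigma$ can be
estimated at rate $n^{-1/2}$ from $n$ clean observations on a fixed interval.

Recorded series also contain discontinuities. Permanent jumps can be removed by
thresholding \citep{mancini} or by ranking the increments \citep{iy}. They can be
located by comparing standardized increments with a Gumbel threshold \citep{lm}.
This last step is very sensitive to the estimate of $\sigma$, since a relative
error of order $1/\log n$ already changes the limiting probability of a false
detection. Besides permanent jumps, the data contain transient ones, such as
spikes, misprints and stale quotes. During these episodes the record leaves the
true path and later returns to it.

Robust estimation is the usual response. The density power divergence of
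\citet{bhhj} was applied to diffusions by \citet{ls}, and \citet{barick} uses it
to standardize CKLS increments before applying a Gumbel threshold. The available
theory covers little contamination. \citet{ns} prove limit theorems for clean
data and study a fixed proportion of outliers by simulation. \citet{em} prove
mixed normality at rate $n^{-1/2}$ when the number of jumps and spikes stays
bounded. \citet{mz} use local robust averages under a stochastic model for the
observation noise. To our knowledge, it has not been determined what can be
achieved when a positive fraction of the record is arbitrary.

Classical theory suggests a negative answer. For independent observations,
contamination of a fraction $\eps$ makes parameters at distance of order $\eps$
indistinguishable \citep{huber,cgr}. The theory of replacement outliers in time
series likewise measures a bias that does not vanish \citep{my}. The robust
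Kalman filter of \citet{ckmy} tolerates a constant fraction of corruptions, but
it assumes known parameters and randomly located outliers.

This paper shows that high-frequency diffusion data behave differently. We allow
the locations and the values of the outliers to depend on the entire path. We
prove that $\sigma$ is consistently estimable up to the breakdown point $1/2$, and
we determine the minimax error, including its constant, throughout the range
$n^{-1/2}\ll\eps\le\eps_0<1/2$. The reason is that a Brownian path displays its
volatility at each of about $\log n$ time scales. To distort one scale, the
adversary needs bursts of outliers of a matching duration. A consistent
distortion of all scales therefore requires the budget $\eps$ to be divided
among them.

The proof turns this observation into a sharp estimate for an optimal transport
problem with Hamming cost. Such distances go back to Ornstein's $\bar d$-distance,
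and \citet{pg} used a generalization of it to study robustness for dependent
data. The passage from a distance to an estimator follows \citet{dl} and the
testing constructions of \citet{birge}. Several time scales are also combined,
for the different purpose of removing additive noise, by \citet{zhang}. The new
ingredient is the asymptotic evaluation of the distance between two random walks.

Section~\ref{sec:back} describes the model, the classical barrier and the
coupling distance. Section~\ref{sec:main} presents the estimators and the main
theorems, and Section~\ref{sec:concl} concludes. The theorems are proved in
Appendix~\ref{sec:app}.

\section{Theoretical Background and Illustration}\label{sec:back}

We consider the process
\begin{equation}\label{eq:model}
dX_t=(\beta_1-\beta_2X_t)\,dt+\sigma X_t^\gamma\,dW_t+dJ_t,
\qquad 0\le t\le1,\qquad X_0=x_0>0,
\end{equation}
where $W$ is a Brownian motion and $\gamma\in[1/2,1]$. The process $J$ is adapted
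and piecewise constant, with finitely many jumps. It need not be independent of
$W$. As in \citet{barick}, $\gamma$ is known, except in Theorem~\ref{thm:gamma}.

\begin{assumption}\label{ass:model}
The model belongs to a class $\mathcal P$ on which $\beta_1,\beta_2>0$ are bounded
and $\sigma\in[\sigma_-,\sigma_+]$, where $0<\sigma_-<\sigma_+<\infty$. The process
$X$ is positive, and both the number of jumps and $\sup_{t\le1}(X_t+1/X_t)$ are
bounded in probability uniformly over $\mathcal P$. For one pair
$(\beta_1,\beta_2)$, with $2\beta_1>\sigma_+^2$ if $\gamma=1/2$, the class contains
the models with $J=0$ for all $\sigma\in[\sigma_-,\sigma_+]$.
\end{assumption}

\begin{assumption}\label{ass:cont}
The data $Y_1,\dots,Y_n$ satisfy $\#\{i:Y_i\ne X_{i/n}\}\le\eps_nn$. The joint law
of $X$ and $Y$ is otherwise arbitrary.
\end{assumption}

Both assumptions are in force throughout. A nonpositive $Y_i$ is necessarily an
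outlier, and we replace it by $1$. Let $h(x)=\int_1^xu^{-\gamma}du$ and
$U_i=\sqrt n\,h(Y_i)$. By It\^o's formula,
\begin{equation}\label{eq:lamperti}
h(X_t)=h(x_0)+\sigma\widetilde W_t+\widetilde J_t,\qquad
\widetilde W_t=W_t+\int_0^t\mu_s\,ds .
\end{equation}
Here $\widetilde J$ is piecewise constant with the same jump times as $J$, and
$\int_0^1\mu_s^2ds$ is bounded in probability uniformly over $\mathcal P$. Write
$\mathbb W$ for Wiener measure. Stopping when $\int\mu_s^2ds$ reaches $K$, and
applying Girsanov's theorem and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:contig}
\Pr(\widetilde W\in E)\le
\Pr\Big(\int_0^1\mu_s^2\,ds\ge K\Big)+\{e^K\,\mathbb W(E)\}^{1/2}
\end{equation}
for every Borel set $E$ of paths. To show that an event concerning
$\widetilde W$ has vanishing probability, we may therefore treat $\widetilde W$
as a Brownian motion.

In the Brownian model $X=\sigma W$, divergence-based and threshold estimators are
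symmetric functions of the increments. The argument of \citet{huber} applies to
every such estimator.

\begin{result}[The classical barrier]\label{res:huber}
Let $X=\sigma W$, $Y_0=0$ and $n\eps_n\to\infty$. Suppose that $\hat\sigma_n$ is a
symmetric function of the increments $Y_i-Y_{i-1}$. For one of
$\sigma\in\{1,e^{\eps_n}\}$ and some contamination,
$\Pr(|\log(\hat\sigma_n/\sigma)|\ge\eps_n/2)\ge1/2-o(1)$.
\end{result}

Indeed, the two increment laws $P,P'$ are within $p=\eps_n/2$ in total variation,
so $(1-p)P+pQ=(1-p)P'+pQ'$ for some laws $Q,Q'$. Replace a
$\mathrm{Bin}(n,p)$ number of final increments by draws from $Q$ or $Q'$,
respectively. This is admissible with probability tending to one, and the two
unordered samples then have the same law. Any improvement must therefore use the
order of the increments.

\subsection{Separation via Optimal Coupling}

Let $S_0=0,S_1,S_2,\dots$ be a random walk with standard normal steps, and let
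$M=2^L$. For $x,y\in\R^M$ and $\delta\ge0$, define
\[
H(x,y)=\min_{u\in\R}\frac1M\#\{i:x_i-y_i\ne u\},\qquad
w_L(\delta)=\inf\E\,H(S,e^\delta S').
\]
The infimum is over all couplings of two copies $S,S'$ of $(S_1,\dots,S_M)$. The
couplings need not be adapted to any filtration.

We also need a version for bridges. Let $m=2^l$ and $B_\nu=S_\nu-(\nu/m)S_m$ for
$0\le\nu\le m$. For vectors that vanish at $0$ and $m$, put
\[
\rho(x,y)=\frac1m\#\{1\le\nu\le m:(x_{\nu-1},x_\nu)\ne(y_{\nu-1},y_\nu)\},\qquad
v_l(\delta)=\inf\E\,\rho(B,e^\delta B').
\]
We call $(\nu-1,\nu)$ the $\nu$th cell. Lemma~\ref{lem:basic} shows that the
following limits exist:
\begin{equation}\label{eq:kappa}
D_l=\lim_{\delta\downarrow0}\frac{v_l(\delta)}{\delta},\qquad
\kappa=\lim_{l\to\infty}\frac{D_l}{l\log2}=\inf_{l\ge1}\frac{D_l}{l\log2}.
\end{equation}
Since $D_1=\sqrt{2/(\pi e)}<1/2$, we have $\kappa\le D_1/\log 2<0.7$.

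As an illustration, build both bridges by L\'evy's midpoint construction, and
couple each pair of midpoint displacements maximally. Each pair differs with
probability at most $D_1\delta$, and a given cell is influenced by $l$
displacements. The bridges therefore agree on an expected fraction of at least
$(1-D_1\delta)^l$ of the cells. A change of order $1/\log n$ in the scale can thus
be hidden in a fixed fraction of the data. The difficulty is to show that no
coupling hides a change of larger order, and to identify the optimal constant.

\section{Proposed Estimators and Their Optimality}\label{sec:main}

The first theorem evaluates the coupling distance.

\begin{theorem}[Optimal coupling of two random walks]\label{thm:coupling}
The constant $\kappa$ in \eqref{eq:kappa} is strictly positive. As
$M=2^L\to\infty$, uniformly in $\delta>0$,
\[
w_L(\delta)=(1+o(1))(1-M^{-\kappa\delta}),\qquad
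v_L(\delta)\le(1+o(1))(1-M^{-\kappa\delta}).
\]
\end{theorem}

Two paths can produce the same contaminated record when they disagree on at most
a fraction $2\eps_n$ of the sample. The relevant length will be
$M\approx n\eps_n^2$, and half of the solution $\delta$ of
$1-M^{-\kappa\delta}=2\eps_n$ is then
\[
r_n=\frac{\log\{1/(1-2\eps_n)\}}{2\kappa\log(n\eps_n^2)} .
\]

We now construct an estimator with this error. Fix $\eta\in(0,1)$, and set
\begin{equation}\label{eq:tuning}
L=\Big\lfloor\log_2\frac{n\eps_n^2}{\log(n\eps_n^2)}\Big\rfloor,\qquad
M=2^L,\qquad N=\lfloor n/M\rfloor,\qquad\omega=\eps_nL^{-3/2}.
\end{equation}
Let $\mathcal G$ be a grid of mesh $\omega$ in $[\log\sigma_-,\log\sigma_+]$. For
distinct $s,s'\in\mathcal G$, Kantorovich duality provides a function
$f_{s,s'}:\R^M\to[0,1]$, $1$-Lipschitz for $H$, such that
\[
\E f_{s,s'}(e^{s'}S)-\E f_{s,s'}(e^sS)\ge w_L(|s-s'|)-1/n .
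\]
We take $f_{s',s}=1-f_{s,s'}$. Cut $U_1,\dots,U_{NM}$ into $N$ consecutive blocks.
Say that $s'$ \emph{beats} $s$ if the average of $f_{s,s'}$ over these blocks is at
least the midpoint of the two expectations above. Let $\mathcal S$ be the set of
grid points that are not beaten by any point at distance greater than
$(2+\eta)r_n$, and define
\begin{equation}\label{eq:est}
\log\hat\sigma_n=\tfrac12(\min\mathcal S+\max\mathcal S),
\end{equation}
with $\hat\sigma_n=\sigma_-$ if $\mathcal S$ is empty. We compare it with all other
estimators through
\[
\mathcal R_n(r)=\inf_{\hat\sigma}\ \sup_{\mathcal P}\ \sup_Y\
\Pr\big(|\log(\hat\sigma(Y)/\sigma)|>r\big),
\]
where the inner supremum is over the contaminations of
Assumption~\ref{ass:cont}.

\begin{theorem}[Exact minimax error]\label{thm:minimax}
Suppose that $\eps_n\le\eps_0<1/2$ and $n\eps_n^2\to\infty$. For every
$\eta\in(0,1)$,
\[
\mathcal R_n\big((1+\eta)r_n\big)\to0,\qquad
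\liminf_{n\to\infty}\mathcal R_n\big((1-\eta)r_n\big)\ge\tfrac12 .
\]
The first limit is achieved by the estimator \eqref{eq:est}.
\end{theorem}

For fixed $\eps<1/2$, the error is thus of exact order $1/\log n$. When
$\eps_n\to0$, it is asymptotic to $\eps_n/\{\kappa\log(n\eps_n^2)\}$. It is smaller
in order than the classical error $\eps_n$ as soon as $\eps_n\gg n^{-1/2}$.

\begin{remark}
Consistency is impossible at $\eps=1/2$. For even $n$, take the first half of the
record from one model and the second half from another. The same construction,
applied to a shorter stretch, shows the role of the parametric structure. If the
volatility were an unrestricted function of time, its values on an interval of
length $\eps$ could be erased.
\end{remark}

We next return to jump detection. For a level $p\in(0,1)$, the Gumbel threshold is
\[
\xi_n=a_n+b_nx_p,\qquad b_n=(2\log n)^{-1/2},\qquad
a_n=b_n^{-1}-\tfrac12b_n(\log\log n+\log\pi),
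\]
where $\exp(-e^{-x_p})=1-p$. Suppose that increments are standardized by
$\hat\sigma$. The probability that $n$ new Gaussian increments of scale $\sigma$
produce a false detection is
\[
p_n(\hat\sigma)=1-\{2\Phi(\xi_n\hat\sigma/\sigma)-1\}^n .
\]

\begin{corollary}[Calibration of the Gumbel threshold]\label{cor:gumbel}
There is an estimator with $p_n(\hat\sigma)\to p$ in probability, uniformly over
$\mathcal P$ and over all contaminations, if and only if $\eps_n\to0$.
\end{corollary}

By comparison, the estimators in Result~\ref{res:huber} require
$\eps_n\log n\to0$. The next theorem shows that the order $1/\log n$ is retained
when the elasticity must also be estimated.

\begin{theorem}[Unknown elasticity]\label{thm:gamma}
Let $\eps_n=\eps<1/2$. There is an estimator $(\check\sigma_n,\check\gamma_n)$ such
that, for every $\gamma\in[1/2,1]$, every model satisfying
Assumption~\ref{ass:model} and every sequence of contaminations,
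\[
|\check\sigma_n-\sigma|+|\check\gamma_n-\gamma|=O_p(1/\log n).
\]
\end{theorem}

These estimators involve solutions of transport problems. Consistency can also
be obtained from medians alone, in $O(n\log n)$ operations. Put
$g=\lceil(\log n)^5\rceil$, $G=g^2$ and $K=\lfloor\log n/(2\log G)\rfloor$. Discard
fewer than $\sqrt n$ final observations so that $G^K$ divides the sample size.
For each $1\le k\le K$, cut the sample into blocks of length $G^k$. Such a block
$I$ consists of $G$ sub-blocks of length $G^{k-1}$. With $m_1,\dots,m_G$ the medians
of the $U_i$ on these sub-blocks, define
\[
\hat\sigma_I=\frac{\operatorname{median}_{1\le i\le G-g}|m_{i+g}-m_i|}
{\Phi^{-1}(3/4)\,(gG^{k-1})^{1/2}} .
\]
Let $\tilde\sigma_n$ be the weighted median of the $\hat\sigma_I$ over all blocks of
all $K$ levels, with weights proportional to the block lengths.

\begin{theorem}[An explicit estimator]\label{thm:explicit}
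Let $\eps_n=\eps<1/4$. There is a constant $C_\eps$ such that, uniformly over
$\mathcal P$ and over all contaminations,
\[
\Pr\Big(|\tilde\sigma_n/\sigma-1|>C_\eps\frac{\log\log n}{\log n}\Big)\to0 .
\]
\end{theorem}

\section{Conclusion}\label{sec:concl}

The diffusion scale of a CKLS process can be recovered from a record in which
almost half of the observations are arbitrary. Its minimax error is governed by
one universal transport constant. For a fixed contamination fraction, this error
has precisely the order at which the Gumbel threshold loses its calibration.
Estimators that treat the increments as an unordered sample are inconsistent in
this setting, whatever their influence function.

The results are asymptotic and the gain is logarithmic. We make no claim about
finite-sample performance. The constant $\kappa$ is characterized by
\eqref{eq:kappa}, but we have no closed form for it. We also do not know whether
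the exact minimax error can be attained in polynomial time.

\appendix
\section{Appendix}\label{sec:app}
\numberwithin{equation}{section}
\setcounter{equation}{0}

The letters $c,C$ denote positive constants that may change from line to line, and
$\tau(u)=\min(1,|u|)$. We use Kantorovich--Rubinstein duality
\citep[Theorems 1.3 and 1.14]{villani} in the following form. Consider a lower
semicontinuous metric, bounded by one, on a Euclidean space. The least expected
distance between random vectors $V,V'$ with given laws equals
$\sup_f\{\E f(V')-\E f(V)\}$, where $f$ ranges over the Borel $1$-Lipschitz
functions with values in $[0,1]$. This applies to $\rho$, and to $H$ on vectors
modulo constants.

\subsection{Elementary properties and a smoothing lemma}

Let $m=2^l$. For a dyadic interval $V=[s,t]\subset[0,m]$ of length $|V|\ge2$, put
\[
\zeta_V(x)=2|V|^{-1/2}\{x_{(s+t)/2}-(x_s+x_t)/2\}.
\]
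These coefficients vanish on affine functions. A vector with $x_0=x_m=0$ is a sum
of tent functions supported on the intervals $V$, with coefficients
$\zeta_V(x)$. The $m-1$ coefficients of $B$ are independent standard normal
variables.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Both $v_l$ and $w_L$ are subadditive in $\delta$. Moreover,
$w_L(\delta)\le w_{L+1}(\delta)$ and $w_L(\delta)\le v_L(\delta)+\delta$.
\item[(b)] $1-v_{l+l'}(\delta)\ge(1-v_l(\delta))(1-v_{l'}(\delta))$.
\item[(c)] The limits in \eqref{eq:kappa} exist, $D_1=\sqrt{2/(\pi e)}$,
$D_l\le l/2$, and
\[
\delta D_l-2^{l+1}\delta^2\le v_l(\delta)\le\delta D_l .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiation in the log-scale shows that $\mathcal N(0,1)$ and
$\mathcal N(0,e^{2\delta})$ are within
$\frac\delta2\E|S_1^2-1|=\delta\sqrt{2/(\pi e)}$ in total variation.

(a) Subadditivity follows from the triangle inequality and the scale invariance of
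$H$ and $\rho$. The distance $H$ on $2M$ sites is at least the average of the
distances on the two halves, which gives monotonicity. For the last claim, couple
the endpoints of the walks maximally and the bridges independently of the
endpoints.

(b) Couple the bridges at the multiples of $2^{l'}$, where they are rescaled
bridges with $2^l$ steps. The deviations from linear interpolation between these
sites are independent bridges with $2^{l'}$ steps. Couple them independently. A
fine cell agrees if it agrees for the deviations and its coarse cell agrees.

(c) Let $p_s$ be the density of the coefficients of $e^sB$. Direct differentiation
gives $\|\partial_s^2p_s\|_1\le4m$. By duality and Taylor's formula,
$|v_l(\delta)-\delta D_l|\le2m\delta^2$, where
$D_l=\sup_f\int f\,\partial_sp_s|_{s=0}$. For $l=1$, $\rho$ is the discrete metric,
which gives $D_1$. Also $v_l(\delta)\le kv_l(\delta/k)\to\delta D_l$ as
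$k\to\infty$. By (b), $D_l$ is subadditive in $l$, and Fekete's lemma applies.
\end{proof}

A function that is Lipschitz for $\rho$ may react strongly to arbitrarily small
discrepancies. The next lemma removes this defect. It is essential that the
first sum in \eqref{eq:soft} has coefficient one.

\begin{lemma}\label{lem:soft}
Let $f$ be a Borel function on bridges with $m=2^l$ steps, with values in $[0,1]$
and $1$-Lipschitz for $\rho$. There are functions $F_s:\R^{m+1}\to[0,1]$, invariant
under addition of constants, with $\E F_s(e^sS)=\E f(e^sB)$ and the following
property. For all $x,y$, all $\delta>0$ and $d=x-y$,
\begin{equation}\label{eq:soft}
F_\delta(y)-F_0(x)\le
\frac1m\sum_{\nu=1}^m\tau\Big(\sum_{|\nu'-\nu|\le3}|d_{\nu'}|\Big)
+C\sum_{b=0}^{l-1}2^{b-l}\sum_{\nu\in\{2^b,\,m-2^b\}}\tau(2^{-b/2}d_\nu)+C\delta,
\end{equation}
where $0\le\nu'\le m$ and $C$ is universal.
\end{lemma}

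\begin{proof}
Subtract from $x$ the affine interpolation of $x_0$ and $x_m$, and perform three
random operations.
\begin{enumerate}
\item Replace the coefficients of the dyadic intervals containing $0$ or $m$ by
independent $\mathcal N(0,e^{2s})$ variables.
\item Resample each odd site from the normal law with variance $e^{2s}/2$,
centered at the average of its two neighbors.
\item Do the same at the even sites other than $0$ and $m$.
\end{enumerate}
Each operation preserves the law of $e^sB$. Let $F_s(x)$ be the expectation of $f$
at the output.

We couple the operations for $(x,0)$ and $(y,\delta)$. For $t\ge1/2$, the laws
$\mathcal N(u,t)$ and $\mathcal N(u',e^{2\delta}t)$ are within $\tau(u-u')+\delta$ in
total variation. Let $d^\circ$ be $d$ with its two endpoint values set to zero. The
coefficients that are kept in the first operation already differ by
$\zeta_V(d^\circ)$. Couple each resampled pair so that it also differs by
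$\zeta_V(d^\circ)$. This fails with probability at most
$\tau(\zeta_V(d^\circ))+\delta$. Outside the intervals where it fails, the two
bridges now differ by exactly $d^\circ$.

At most $|V|+7\le5|V|$ indices $\nu$ lie within distance three of $V$. For
$V=[0,2^b]$, the coefficient $\zeta_V(d^\circ)$ involves only $d^\circ_{2^{b-1}}$ and
$d^\circ_{2^b}$, and the right end is symmetric. The expected fraction of indices
within distance three of a failed interval is therefore bounded by the last two
terms of \eqref{eq:soft}.

Use maximal couplings at every site in the other two operations. Consider a cell
$\nu$ that is not within distance three of a failed interval, and let $\nu_0$ be its
even endpoint. The cell agrees in the output if the second operation matches the
neighbors of $\nu_0$ and, when $\nu_0\notin\{0,m\}$, the third then matches $\nu_0$.
This fails with probability at most
$\tau(\sum_{|\nu'-\nu|\le3}|d_{\nu'}|)+3\delta$. The expected $\rho$-distance between
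the outputs is thus bounded by the right side of \eqref{eq:soft}.
\end{proof}

\subsection{Additivity of the cost over time scales}

\begin{lemma}\label{lem:key}
Fix $\bar\delta<\infty$. For $0<\delta\le\bar\delta$, $z\ge1$ and $1\le l<L$, put
$q=1-w_L(\delta)$ and $\mathcal E=\{z(1-q)+Le^{-cz^2}\}/q$. Then
\begin{align}
(v_l(\delta)-C\delta)^+\,(L-l-1/q)&\le l\log(1/q)+C\mathcal E,\label{eq:K1}\\
\delta\,(L-1/q)&\le C\mathcal E,\label{eq:K0}
\end{align}
where $c$ and $C$ depend only on $\bar\delta$.
\end{lemma}

\begin{proof}
Take any coupling $(x,y)$ of $S$ and $e^\delta S'$ on $\{1,\dots,M\}$. Add to $y$ a
constant that attains the minimum in $H$, which does not change its increments.
Let $d=x-y$ and $A=\{i:d_i=0\}$, a nonempty set. It suffices to prove the
inequalities with $q=\E|A|/M$, and then to pass to the infimum over couplings.

A \emph{run} is a maximal interval of the complement of $A$. It has \emph{class}
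$a\in\{0,\dots,L-1\}$ if its length lies in $[2^a,2^{a+1})$. Let $p_a$ be the expected
fraction of sites in runs of class $a$. The expected number of these runs is at
most $2^{-a}Mp_a$. Define
\[
q_j=q+\sum_{a<j}p_a,\qquad\pi_a=zp_a+e^{-cz^2},\qquad
e_j=\sum_{a=0}^{L-1}\pi_a2^{-|a-j|/2}.
\]
Then $q_0=q$, $q_L=1$ and $\sum_{j<L}e_j\le Cq\mathcal E$.

\medskip\noindent\emph{Step 1: sums over runs.}
Let $(g_i)$ be a random sequence, which may depend on $A$ in any way. For an
interval $I$, let $T_I$ be the largest absolute sum of the $g_i$ over a subinterval
of $I$. Suppose that $\Pr(T_I>t\lambda)\le Ce^{-ct^2}$ for all $t>0$ and all
deterministic $I$ of length at most $2^{a+3}$. Write $R^+$ for the run $R$ together
with its adjacent sites. We claim that
\begin{equation}\label{eq:runs}
\E\sum_{R\text{ of class }a}T_{R^+}\le C\lambda\,2^{-a}M\pi_a .
\end{equation}
Partition $\{1,\dots,M\}$ into $2^{-a}M$ pieces of length $2^a$. At most one run of
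class $a$ starts in each piece. Its enlargement $R^+$ lies in a deterministic
interval $I$ of length at most $2^{a+3}$ attached to that piece. Now use
$T_{R^+}\le z\lambda+(T_I-z\lambda)^+$. Summing the first term over the runs and the
second over all pieces proves \eqref{eq:runs}.

Apply this to the increments of $d$, with $\lambda=2^{a/2}$. The tail condition
follows by treating the two Gaussian walks separately. Every run is adjacent to a
zero of $d$, so
\begin{equation}\label{eq:short}
\frac1M\,\E\sum_{i\text{ in runs of class }a}|d_i|\le C2^{a/2}\pi_a .
\end{equation}

\medskip\noindent\emph{Step 2: windows that start outside long runs.}
Fix $0\le j<L-l$, and put $k=j+l$ and $m=2^l$. For $1\le i\le M-2^k$, define the
window $x^{(i)}=(2^{-j/2}x_{i+\nu2^j})_{0\le\nu\le m}$, and similarly $y^{(i)}$. Up to
additive constants, these have the laws of $S$ and $e^\delta S$. Let $\Gamma$ be the
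set of such $i$ that do not lie in a run of class at least $k$. Then
$\E|\Gamma|/M\ge q_k-2^{k-L}$.

Take $f,F_0,F_\delta$ as in Lemma~\ref{lem:soft}, and put
$\Delta_f=\E f(e^\delta B)-\E f(B)$. Let $g_i=F_0(x^{(i)})-\E f(B)$ for
$i\le M-2^k$, and $g_i=0$ otherwise. The sums of $g_i$ over consecutive intervals of
length $2^k$ are centered and bounded by $2^k$. Those with even index are
independent, as are those with odd index. For $a\ge k$, Hoeffding's maximal
inequality therefore gives the tail condition of Step 1 with
$\lambda=2^{(a+k)/2}$. Since $\E\sum_ig_i=0$, \eqref{eq:runs} yields
\[
\Big|\E\sum_{i\in\Gamma}g_i\Big|\le CM\sum_{a\ge k}2^{(k-a)/2}\pi_a\le CMe_k .
\]
The same argument applies to $y$, and so
\begin{equation}\label{eq:signal}
\frac1M\,\E\sum_{i\in\Gamma}\{F_\delta(y^{(i)})-F_0(x^{(i)})\}
\ge\Delta_f\frac{\E|\Gamma|}M-Ce_k .
\end{equation}

\medskip\noindent\emph{Step 3: the cost of these windows.}
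Fix $0\le\nu\le m$. If $i\in\Gamma$ and $i+\nu2^j$ lies in a run of class at least
$k$, then it is one of the first $2^k$ sites of that run. The expected number of
such $i$ is at most $M\sum_{a\ge k}2^{k-a}p_a\le Me_k$. For $j\le j'\le k$, it follows
that
\begin{equation}\label{eq:count}
\frac1M\,\E\,\#\{i\in\Gamma:i+\nu2^j\text{ lies in a run of class}\ge j'\}
\le q_k-q_{j'}+e_k .
\end{equation}
Treating the classes below $j'$ by \eqref{eq:short}, we obtain
\begin{equation}\label{eq:site}
\frac1M\,\E\sum_{i\in\Gamma}\tau(2^{-j'/2}d_{i+\nu2^j})
\le q_k-q_{j'}+C(e_{j'}+e_k).
\end{equation}

We now sum \eqref{eq:soft} over the windows in $\Gamma$, take expectations and divide
by $M$. The $\nu$th term of the first sum is at most the sum of three quantities:
\begin{itemize}
\item the indicator that $i+\nu2^j$ lies in a run of class at least $j$;
\item the indicator that it lies outside these runs but within distance
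$3\cdot2^j$ of one of them;
\item the sum of $2^{-j/2}|d_{i+\nu'2^j}|$ over those $|\nu'-\nu|\le3$ for which the
site lies in a run of class below $j$.
\end{itemize}
The first contributes at most $q_k-q_j+e_k$, by \eqref{eq:count}. The second
contributes at most $6\sum_{a\ge j}2^{j-a}p_a\le6e_j$. The third contributes at most
$Ce_j$, by \eqref{eq:short}. These bounds do not depend on $\nu$.

By \eqref{eq:site} with $j'=j+b$, the second sum in \eqref{eq:soft} contributes at
most
\[
C\sum_{j'=j}^{k-1}2^{j'-k}(q_k-q_{j'}+e_{j'}+e_k)\le Ce_k .
\]
Here we used $\sum_{j'<k}2^{j'-k}(q_k-q_{j'})\le2\sum_{a<k}2^{a-k}p_a$ and
$e_{j'}\le2^{(k-j')/2}e_k$.

\medskip\noindent\emph{Step 4: summation over scales.}
Combine Step 3 with \eqref{eq:signal}, and let $\Delta_f$ approach $v_l(\delta)$. This
gives
\[
(v_l(\delta)-C\delta)^+(q_k-2^{k-L})\le q_k-q_j+C(e_j+e_k).
\]
Divide by $q_k\ge q$, use $1-q_j/q_k\le\log(q_k/q_j)$, and sum over $0\le j<L-l$. Each
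increment $\log(q_{a+1}/q_a)$ is counted at most $l$ times, and
$\sum_j2^{j+l-L}\le1$. This proves \eqref{eq:K1}.

For \eqref{eq:K0}, repeat the argument with $m=1$, $k=j$ and
$F_0(x)=F_\delta(x)=\tau(x_1-x_0)$. The difference of the means is
$\E\tau(e^\delta S_1)-\E\tau(S_1)\ge c\delta$, and \eqref{eq:soft} is replaced by
$F_\delta(y)-F_0(x)\le\tau(d_0)+\tau(d_1)$. Then \eqref{eq:signal} and
\eqref{eq:site} give $\delta(q_j-2^{j-L})\le Ce_j$. Divide by $q_j$ and sum over
$0\le j<L$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Write $\kappa_0=\kappa\log2=\inf_lD_l/l$, so that
$M^{-\kappa\delta}=e^{-\kappa_0\delta L}$. By Lemma~\ref{lem:basic}, the quantity $q$ in
Lemma~\ref{lem:key} satisfies $1-q\le\delta(D_L+1)$.

\medskip\noindent\emph{Positivity.}
Apply \eqref{eq:K0} with $\delta=L^{-2}$ and $z=C\sqrt{\log L}$, where $C$ is chosen so
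that $Le^{-cz^2}\le\delta$. For large $L$ we have $q\ge1/2$, and hence
$L-2\le Cz(D_L+1)$. Thus
\begin{equation}\label{eq:seed}
D_L/L\ge c/\sqrt{\log L}\qquad\text{for large }L.
\end{equation}
Next apply \eqref{eq:K1} with $L=l^2$, $\delta=2^{-l}$ and $z=C\sqrt l$, again with
$Le^{-cz^2}\le\delta$. For large $l$,
\[
v_l(\delta)\ge\delta(D_l-2),\qquad\log(1/q)\le\delta(D_L+2),\qquad
\mathcal E\le C\delta L\sqrt l .
\]
Hence $(D_l-C)(L-l-2)\le l(D_L+2)+CL\sqrt l$. Since $D_l\le l/2$, division by $lL$
gives
\[
D_{l^2}/l^2\ge D_l/l-C/\sqrt l .
\]
Iterating along $l,l^2,l^4,\dots$, we obtain $\kappa_0\ge D_l/l-C/\sqrt l$. By
\eqref{eq:seed}, the right side is positive for large $l$.

\medskip
To prove uniformity, it suffices to consider sequences $\delta=\delta_L$ along which
$\delta L\to t\in[0,\infty]$ and $\delta$ converges in $[0,\infty]$.

\medskip\noindent\emph{Upper bounds.}
These are trivial for $t=\infty$. If $t<\infty$, Lemma~\ref{lem:basic} gives, for
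fixed $l$,
\[
1-v_L(\delta)\ge(1-\delta D_l)^{\lfloor L/l\rfloor}(1-\delta D_1)^l
=\exp\{-(D_l/l+o(1))\delta L\}.
\]
Letting $l\to\infty$ proves the bound for $v_L$. The bound for $w_L$ follows, because
$w_L\le v_L+\delta$ and $\delta=o(1-e^{-\kappa_0\delta L})$.

\medskip\noindent\emph{Lower bound for $0<t<\infty$.}
We may assume that $q=1-w_L(\delta)$ converges to a limit $q_\infty>0$. Take
$l=\lfloor\log_2(1/\delta)\rfloor$, and $z=C\sqrt l$ with $Le^{-cz^2}\le1$. Then
$l\to\infty$, $l=o(L)$, $\mathcal E=O(\sqrt l)$ and
$v_l(\delta)\ge\delta(\kappa_0l-2)$. Dividing \eqref{eq:K1} by $l$ gives
$\kappa_0t\le\log(1/q_\infty)$, as required.

\medskip\noindent\emph{Lower bound for $t=0$.}
Fix $t'>0$ and let $k=\lceil t'/(\delta L)\rceil$. Since
$w_L(\delta)\ge w_L(k\delta)/k$, the preceding case gives
$\liminf w_L(\delta)/(\delta L)\ge(1-e^{-\kappa_0t'})/t'$. Let $t'\downarrow0$.

\medskip\noindent\emph{Lower bound for $t=\infty$.}
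We must show that $w_L(\delta)\to1$. If $\delta\to0$, use
$w_L(\delta)\ge w_{\lfloor t'/\delta\rfloor}(\delta)$ and then let $t'\to\infty$. If
$\delta$ has a finite positive limit, \eqref{eq:K0} with $z=\sqrt L$ gives $q\to0$.
Suppose finally that $\delta\to\infty$. Agreement at two fixed sites $i\ne i'$ requires
$S_i-S_{i'}=e^\delta(S'_i-S'_{i'})$, whose probability tends to zero under every
coupling. Thus $\liminf w_L(\delta)\ge\lim w_l(\delta)=1-2^{-l}$ for every fixed $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $\eps=\eps_n$ and $\delta_\pm=(2\pm\eta)r_n$. The choices \eqref{eq:tuning} give
\[
L\to\infty,\qquad\log M\sim\log(n\eps^2),\qquad N\asymp L/\eps^2,\qquad
r_n\asymp\eps/L,
\]
and $M^{-\kappa\delta_\pm}=(1-2\eps)^{1\pm\eta/2+o(1)}$. Since $\eps\le\eps_0<1/2$,
Theorem~\ref{thm:coupling} provides $\eta'>0$ such that, for large $n$,
\begin{equation}\label{eq:gap}
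\inf_{\delta\ge\delta_+}w_L(\delta)\ge2(1+\eta')\eps,\qquad
v_L(\delta_-)\le2(1-\eta')\eps .
\end{equation}

\medskip\noindent\emph{Upper bound.}
Of any two grid points, at least one beats the other. Hence $\mathcal S$ has diameter
at most $\delta_+$. Let $s_*$ be a grid point nearest to $\log\sigma$. If
$s_*\in\mathcal S$, the error of \eqref{eq:est} is at most
$\delta_+/2+\omega\le(1+\eta)r_n$. It remains to show that $s_*\in\mathcal S$ with
probability tending to one.

We may assume that $X$ has at most $\sqrt L$ jumps. By \eqref{eq:lamperti} and the
Lipschitz property, replacing $U_i$ by $\sqrt n\,\sigma\widetilde W_{i/n}$ changes every
block average by at most
\[
\frac{\eps n}{NM}+\frac{\sqrt L}N=\eps+o(\eps).
\]
This holds for every contamination. By \eqref{eq:contig}, we may now treat
$\widetilde W$ as a Brownian motion. The $N$ values of $f_{s_*,s'}$ are then
independent, and their mean is within $w$-distance at most
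$(L+1)\omega=o(\eps)$ of $\E f_{s_*,s'}(e^{s_*}S)$, by Lemma~\ref{lem:basic}.

Suppose that $s'$ beats $s_*$, with $|s'-s_*|=k\omega>\delta_+$. Then $k\ge c\sqrt L$. By
\eqref{eq:gap} and Theorem~\ref{thm:coupling}, the centered average of these $N$
values must be at least
\[
\tfrac12w_L(k\omega)-\eps-o(\eps)\ge c\,w_L(k\omega)\ge c\min(1,k\eps/\sqrt L).
\]
By Hoeffding's inequality, this has probability at most $e^{-ck^2}+e^{-cN}$. The grid
has $O(N^{3/2})$ points, so the sum of these probabilities over $s'$ tends to zero.
All bounds are uniform over $\mathcal P$.

\medskip\noindent\emph{Lower bound.}
Let $\sigma=\sigma_-$ and $\sigma'=\sigma e^{\delta_-}$. We first couple the processes
$V=h(x_0)+\sigma W$ and $V'=h(x_0)+\sigma'W'$. Their values at the times $kM/n$,
$1\le k\le N+1$, have laws at total variation distance
$O(\delta_-\sqrt N)=O(L^{-1/2})$, by Pinsker's inequality. Couple these values
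maximally. Independently in each of the $N+1$ blocks, couple the discrete bridges
with expected $\rho$-distance at most $v_L(\delta_-)+1/n$. Complete the paths by
Brownian bridges between the sampling times.

The total number of disagreeing cells of the discrete bridges has mean at most
$(2-2\eta'+o(1))\eps n$, by \eqref{eq:gap}. Its standard deviation is at most
$M\sqrt{N+1}=o(\eps n)$. Hence the event
\[
E_n=\big\{\#\{i\le n:V_{i/n}\ne V'_{i/n}\}\le2\lfloor\eps n\rfloor\big\}
\]
has probability tending to one. With probability tending to one, the paths also
agree on a grid of mesh $M/n\to0$. Thus $\sup_{t\le1}|V_t-V'_t|\to0$ in probability.

We transfer this coupling to the jump-free models of Assumption~\ref{ass:model}.
In these models, $h(X)$ stays in the open interval $\mathcal O=h((0,\infty))$, on which
it has a smooth drift $b_\sigma$. By Girsanov's theorem, localization and It\^o's
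formula, its law has the following density with respect to the law of $V$:
\[
Z_\sigma(u)=\mathbf 1\{u([0,1])\subset\mathcal O\}
\exp\Big\{\sigma^{-2}\int_{u_0}^{u_1}b_\sigma(y)\,dy
-\frac12\int_0^1(\sigma^{-2}b_\sigma^2+b_\sigma')(u_t)\,dt\Big\}.
\]
This function is jointly continuous in $(\sigma,u)$ at every path contained in
$\mathcal O$. Put $Z=\min\{Z_\sigma(V),Z_{\sigma'}(V')\}$. Then $Z-Z_\sigma(V)\to0$ in
probability. The variable $Z_\sigma(V)$ has a fixed law with mean one and dominates
$Z$, so $\E[Z\mathbf 1_{E_n}]\to1$.

Weighting our coupling by $Z\mathbf 1_{E_n}$ gives a measure of mass $1-o(1)$ whose
marginals are dominated by the two laws of $h(X)$. Complete it to a coupling. We
obtain CKLS paths $X,X'$, with scales $\sigma,\sigma'$, whose samples differ in at most
$2\lfloor\eps n\rfloor$ places with probability tending to one.

On this event, split these places into two sets of size at most
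$\lfloor\eps n\rfloor$. Let $Y$ follow $X$ on the first set and $X'$ at all other
times. This record is admissible for both paths. Off the event, leave both samples
uncontaminated. Since $\delta_->2(1-\eta)r_n$, no estimate is within $(1-\eta)r_n$ of
both $\log\sigma$ and $\log\sigma'$. The two error probabilities therefore sum to at
least $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gumbel}]
We have $\{2\Phi(a_n+b_nx)-1\}^n\to\exp(-e^{-x})$, uniformly over those $x$ with
$a_n+b_nx\ge0$. Also $\xi_n/b_n\sim2\log n$. Hence $p_n(\hat\sigma)\to p$ if and only if
$(\log n)\log(\hat\sigma/\sigma)\to0$. If $\eps_n\to0$, apply
Theorem~\ref{thm:minimax} with the larger fraction $\max(\eps_n,n^{-1/4})$, for which
$r_n\log n\to0$. Otherwise $\eps_n\ge\eps$ along a subsequence, for some
$\eps\in(0,1/2)$. The lower bound for this fixed $\eps$ then excludes uniform
convergence.
\end{proof}

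\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Put $\eta=(1-2\eps)/4$, $L=\lfloor\frac18\log_2n\rfloor$ and $M=2^L$. By
Theorem~\ref{thm:coupling} and duality, there is a constant $t$ with the following
property for large $n$. For each $s\in L^{-2}\mathbb Z$ with $t/L\le|s|\le L$, some
function $f_s:\R^M\to[0,1]$, $1$-Lipschitz for $H$, satisfies
\[
\E f_s(S)\le\eta,\qquad\E f_s(e^sS)\ge1-\eta .
\]
Let $\bar f_s(x)=\E f_s(x+Z/M)$, where $Z$ is standard normal in $\R^M$. This function
is $1$-Lipschitz for $H$. The total variation bound for Gaussian shifts shows that it
is also $M^{3/2}$-Lipschitz for the supremum norm, and that
$\E\bar f_s(e^rS)=\E f_s(e^rS)+O(e^{|r|}M^{-1/2})$.

For a group of $M^2$ consecutive values, let $\Psi$ be the maximum over $s$ of the
average of $\bar f_s$ over the $M$ blocks of the group. Put $\psi(r)=\E\Psi(e^rS)$.
There are $O(L^3)$ values of $s$. Hoeffding's inequality and the bound
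$w_L(\delta)\le(L+1)\delta$ therefore give, uniformly and for each fixed $K$,
\begin{equation}\label{eq:psi}
\psi(r)\le\eta+o(1)\quad(|r|\le L^{-3/2}),\qquad
\psi(r)\ge1-\eta-o(1)\quad(2t/L\le|r|\le K).
\end{equation}

For $\theta=(\sigma',\gamma')$, let $h_\theta(x)=(\sigma')^{-1}\int_1^xu^{-\gamma'}du$. Let
$Q_n(\theta)$ be the average of $\Psi$ over the $\lfloor n/M^2\rfloor$ consecutive
groups of the values $\sqrt n\,h_\theta(Y_i)$. The estimator
$\check\theta=(\check\sigma_n,\check\gamma_n)$ minimizes $Q_n$ over a grid of mesh
$L^{-2}$ in $[\sigma_-,\sigma_+]\times[1/2,1]$.

Replacing $Y_i$ by $X_{i/n}$ changes $Q_n$ by at most $\eps+o(1)$. The groups that
contain a jump form a vanishing fraction. Put $t_k=kM^2/n$ and
$r_\theta(x)=\log(\sigma/\sigma')+(\gamma-\gamma')\log x$. On a jump-free interval
$[t_k,t_{k+1}]$, Taylor's formula, \eqref{eq:lamperti} and L\'evy's modulus of
continuity give
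\[
\sqrt n\{h_\theta(X_u)-h_\theta(X_{t_k})\}
=e^{r_\theta(X_{t_k})}\sqrt n\,(W_u-W_{t_k})+O_p(M^2n^{-1/2}\log n),
\]
uniformly in $u$, $k$ and $\theta$. The remainder changes $\Psi$ by
$O_p(M^{7/2}n^{-1/2}\log n)=o_p(1)$. Given the past at time $t_k$, the value of $\Psi$
at the leading term has mean $\psi(r_\theta(X_{t_k}))$. Chebyshev's inequality for
bounded martingale differences, with a union bound over the $O(L^4)$ grid points,
now gives
\[
\max_\theta\big|Q_n(\theta)-\operatorname{ave}_k\psi(r_\theta(X_{t_k}))\big|
\le\eps+o_p(1).
\]

At the grid point nearest to $(\sigma,\gamma)$, we have
$\sup_u|r_\theta(X_u)|=O_p(L^{-2})$. By \eqref{eq:psi},
$Q_n(\check\theta)\le\eps+\eta+o_p(1)$, and hence
\[
\operatorname{ave}_k\psi(r_{\check\theta}(X_{t_k}))\le2\eps+\eta+o_p(1)
=1-3\eta+o_p(1).
\]
Since $\sup_{\theta,u}|r_\theta(X_u)|$ is finite, the second part of \eqref{eq:psi}
applies. With probability tending to one, at least a fraction $\eta$ of the indices
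$k$ therefore satisfy $|r_{\check\theta}(X_{t_k})|<2t/L$.

The empirical distribution of the $\log X_{t_k}$ converges almost surely to the
occupation measure of $\log X$. By the occupation times formula, this measure has no
atoms. So there is a random $\chi>0$ such that, for large $n$, no interval of length
$\chi$ contains a fraction $\eta$ of these values. Two of the indices just found thus
have values of $\log X_{t_k}$ at least $\chi$ apart. This gives
$|\check\gamma_n-\gamma|\le4t/(\chi L)$, and then
$|\log(\check\sigma_n/\sigma)|\le2t/L+|\check\gamma_n-\gamma|\sup_u|\log X_u|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Normalize the weights to have total one, so that each level has weight $1/K$. Let
$\varphi_I$ be the fraction of outliers in a block $I$. Let $V_I$ be the average of
$(\varphi_{I'}-\varphi_I)^2$ over its $G$ sub-blocks $I'$. Along the nested blocks that
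contain a uniformly chosen site, the fractions form a martingale with values in
$[0,1]$. By orthogonality of its increments, the weighted mean of $V_I$ is at most
$1/K$.

Choose $\vartheta\in(2\eps,1/2)$ and $A$ such that $\eps/\vartheta+1/A<1/2$. By Markov's
inequality, the blocks with
\begin{equation}\label{eq:good}
\varphi_I\le\vartheta\qquad\text{and}\qquad V_I\le A/K
\end{equation}
have total weight at least $1/2+c$ for large $n$. In such a block, all but a fraction
$C/K$ of the sub-blocks have $\varphi_{I'}<1/2$. On each of these sub-blocks, the median
lies in the range of the uncontaminated values.

For a block of level $k$, consider the values
$\sqrt n\,(gG^{k-1})^{-1/2}\widetilde W_{i/n}$. Call the block \emph{regular} if it
contains no jump of $X$ and the following two conditions hold.
\begin{itemize}
\item The values oscillate by more than $1/K$ on at most a fraction $1/K$ of the
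sub-blocks.
\item The $G-g$ absolute differences between the first values of sub-blocks $i$ and
$i+g$ have an empirical distribution function within $1/K$ of that of $|S_1|$.
\end{itemize}
Under Wiener measure, each oscillation has mean at most $C/\sqrt g$. The first
condition thus fails with probability at most $CK^2/\sqrt g$. The differences split
into $g$ families of $g-1$ independent variables. By the Dvoretzky--Kiefer--Wolfowitz
inequality, the expected uniform deviation of their distribution function is at most
$C/\sqrt g$. The second condition thus fails with probability at most $CK/\sqrt g$.
Both bounds tend to zero. By \eqref{eq:contig} and Assumption~\ref{ass:model}, the
irregular blocks have total weight $o_p(1)$, uniformly over $\mathcal P$.

Consider a regular block that satisfies \eqref{eq:good}. All but a fraction $C/K$ of
the quantities $|m_{i+g}-m_i|/\{\sigma(gG^{k-1})^{1/2}\}$ are within $2/K$ of the
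differences just considered. The density of $|S_1|$ is positive at its median
$\Phi^{-1}(3/4)$, so $|\hat\sigma_I/\sigma-1|\le C/K$. With probability tending to one,
these blocks carry more than half of the weight, and $\tilde\sigma_n$ then satisfies
the same bound. Finally, $K\asymp\log n/\log\log n$.
\end{proof}

\end{document}
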